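\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}

\title{Convex Federated Learning with Mixed-Precision Devices:\\ Near-Minimax Rates and Optimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-precision weights make federated learning cheaper, but they leave an error floor. In this work, we determine how much high precision is needed to remove it. We consider convex $1$-Lipschitz losses, not necessarily smooth, on the $d$-dimensional unit ball. Clients are i.i.d., their hardware is independent of their data, and the server computes and outputs in exact arithmetic. If $T$ clients can evaluate $b$-bit models, and on average $n$ of them can also evaluate exact ones, then the minimax error is
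\[
T^{-1/2}+\min\bigl\{2^{-b},\ 2^{-b}\sqrt{d/n},\ n^{-1/2}\bigr\}
\]
up to logarithmic factors. We extend this to any fixed number of formats. We also show that the optimal total number of uplink and downlink bits for a small error $\eps$, over all point-to-point protocols, is $\Theta(d\eps^{-2}\log(2\min\{d,1/\eps\}))$. For $\ell_\infty$-Lipschitz losses on the box $[-1,1]^d$ it is $\Theta(d^2\eps^{-2})$. In particular, the average bitwidth need not grow with the target accuracy.
\end{abstract}

\section{Introduction}

Phones and other edge devices hold data that is useful for training but too private or too large to collect. Federated learning \cite{mcmahan} leaves this data in place. A server sends its model to a device, the device computes on its own data, and the result is sent back. Both the computation and the two transmissions draw on a small battery.

Short number formats reduce all of these costs. Wang, Berg, Acar and Zhou \cite{wang} run local training and both directions of communication in 8-bit floating point (FP8), with an FP32 model at the server. They report reaching a given accuracy with at least $2.9$ times fewer bytes than FP32 training. Their convergence bound for convex losses contains a term $GS\sqrt d$, where $G$ bounds the gradients, $S$ is the grid spacing and $d$ is the number of weights. This term does not decrease with training, so the bound requires a longer format for every client as the target error shrinks.

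Two questions follow. First, \cite{wang} propose as future work that devices of different precisions be combined. Can a few accurate devices remove the floor for all the others? Second, their figure of merit is the total traffic needed to reach a given accuracy. How small can this be?

The obstacle in both questions is that rounding acts on the \emph{input} of the gradient. Without a smoothness bound, an arbitrarily small rounding error can change the gradient by a constant. The difference between a fine and a coarse gradient may then be as noisy as the gradient itself, and the usual variance reduction argument gives nothing.

In this work, we answer both questions for convex Lipschitz losses on the ball and the box, with i.i.d.\ clients and an exact server. We use the fact that two gradients which disagree reveal a kink of the loss. The server can use that kink as a regularizer, and it is strong enough to control the noise of the disagreement. Our contributions are the following:
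\begin{enumerate}
\item A method for clients of different precisions, which needs neither client state nor stochastic rounding. When hardware is independent of data, $n$ exact clients multiply the error floor by $O(\sqrt{d\log T/n})$, while the statistical error is that of all $T$ clients (Theorem~\ref{thm:C}).
\item A lower bound that matches it up to logarithmic factors, for any fixed number of formats and any shares of devices (Theorem~\ref{thm:minimax}). On the ball there is a threshold at about $\frac12\log_2d$ bits per weight. Below it, mixing coarse and exact devices gains at most a logarithmic factor in the worst case. Above it, each extra bit divides the number of exact devices needed by four.
\item The total communication complexity up to universal constants, for every $d$ and every $\eps\le2^{-12}$ (Theorems~\ref{thm:Q} and~\ref{thm:cc}). The full-precision rate is reached with $O(\log 2d)$ bits per weight on average on the ball, and $O(1)$ on the box. The lower bound allows arbitrary interaction, client memory and local computation.
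\end{enumerate}

\section{Related Work}

\subsection{Federated Learning with Quantized Communication}

The uplink alone is well understood. Following QSGD \cite{qsgd}, Mayekar and Tyagi \cite{mt} showed that preserving the unquantized rate takes $\Theta(d)$ bits per gradient on the ball and $\Theta(\log d)$ bits on the box. The lower bounds come from distributed mean estimation \cite{bgmnw,acmt}, and give $\Omega(d/\eps^2)$ bits in total on the ball. In this line of work the model reaches the client exactly and for free. Sending it by plain rounding costs $O(\log(1/\eps))$ bits per weight. We show that, once the downlink is counted, neither of these bounds is tight in general.

Bidirectional compression methods such as \cite{bicolor} send differences relative to vectors that the clients store. A client that takes part only once has no such vector. Tyurin \cite{tyurin} proves limits on downlink compression for a class of non-convex methods. Lower bounds for unrestricted protocols are known for a fixed set of machines \cite{tl,ak,ghadiri}. Those results concern the sum of the machines' functions, whereas we minimize a population loss and may recruit any number of clients.

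\subsection{Low-Precision and Mixed-Precision Training}

Error floors for training with quantized weights go back to \cite{li}. Recent analyses refine them, for instance to a floor quadratic in the spacing \cite{ste}, or to training without master weights \cite{eco}. Practical methods for clients of different bitwidths are given in \cite{yoon,chen}. To our knowledge, no minimax rate was known for such populations.

Sampling differences between levels of accuracy is the multilevel Monte Carlo method \cite{giles}. It has been applied to biased gradient oracles \cite{hu} and to the bits of a transmitted gradient \cite{zukerman}. Its benefit there comes from differences that shrink at finer levels. We use the same sampling scheme in a setting where they do not shrink.

\section{Method}

\subsection{Preliminaries}

Let $\W\subset\R^d$ be the unit ball of a norm $\|\cdot\|$, and let $\W^*$ be the unit ball of the dual norm. We treat the \emph{ball}, where the norm is $\ell_2$, and the \emph{box}, where it is $\ell_\infty$. The box is the natural domain for clipped weights. Let $R$ be the Euclidean radius of $\W$, so that $R=1$ for the ball and $R=\sqrt d$ for the box. In both cases $\|g\|_2\le1$ on $\W^*$. The following assumption holds throughout.

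\begin{assumption}\label{ass}
The client losses $f_1,f_2,\dots$ are i.i.d.\ from an unknown population, with finite mean $F=\E f_t$. Each $f_t:\R^d\to\R$ is convex and $1$-Lipschitz in $\|\cdot\|$, and comes with a fixed choice of subgradient $\nabla f_t$.
\end{assumption}

The loss $f_t$ may be that of one minibatch. The server outputs a full-precision model $\hat w\in\W$. Its \emph{error} is $\E[F(\hat w)-F(w_*)]$, where $w_*$ minimizes $F$ on $\W$. Unquantized SGD on $T$ clients has error $O(R/\sqrt T)$. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$, and $c,C$ denote positive universal constants.

\subsection{Number Formats}

A \emph{format of resolution} $\rho\in[0,1]$ is a pair of deterministic maps $Q:\W\to\R^d$ and $Q^*:\W^*\to\W^*$ with
\[
\|Q(w)-w\|\le\rho,\qquad \|Q^*(g)-g\|_*\le\rho .
\]
Truncation to $m$ mantissa bits, in the absence of underflow, has resolution $2^{-m}$. For counting bits we use nets. The unit ball of any norm has a $\rho$-net of size at most $(3/\rho)^d$, so $b$ bits per weight give resolution $\min\{1,3\cdot2^{-b}\}$.

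\subsection{On-Device Computation and Communication}

Fix formats with resolutions $\rho_0\ge\dots\ge\rho_J$, and probabilities $p_0,\dots,p_J>0$ with sum at most one. Each round has level $j$ with probability $p_j$, independently of the past and of the client's loss. With the remaining probability it is idle. If the server's model is $w$, a client at level $j$ receives $Q_0(w),\dots,Q_j(w)$ and returns
\begin{equation}\label{eq:g}
g_i=Q_i^*\bigl(\nabla f(Q_i(w))\bigr),\qquad i=0,\dots,j .
\end{equation}
For example, an FP16 device evaluates the same minibatch on the FP8 model and on the FP16 model.

\subsection{Server-Side Optimization}

The server turns the reply into a convex function of a candidate model $u$. Put
\[
a_i(u)=\langle g_i,u-w\rangle,\qquad X_i=a_i-a_{i-1}.
\]
Given numbers $\lambda_i\in[0,1]$, let $\omega_j=\prod_{1\le i<j}(1-\lambda_i)$, and define
\begin{equation}\label{eq:psi}
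\psi_0=a_0,\qquad \psi_j=\omega_j\bigl(X_j+\lambda_j(X_j)_--4\lambda_j\rho_{j-1}\bigr)\quad(j\ge1).
\end{equation}
Here $X_j$ is the usual multilevel correction. The term $(X_j)_-$ is the kink between the two tangent planes, since $\max\{a_{j-1},a_j\}=a_j+(X_j)_-$. We also use the quadratic version
\begin{equation}\label{eq:psiq}
\psi_0^{\rm q}=a_0,\qquad \psi_j^{\rm q}=\omega_j\Bigl(\bigl(1-\tfrac{\lambda_j}2\bigr)X_j+\tfrac{\lambda_j}8X_j^2-4\lambda_j\rho_{j-1}\Bigr)\quad(j\ge1).
\end{equation}

\subsection{Overall Algorithm}

Algorithm~\ref{alg} has two variants, which differ only at the server. MixFed-Q uses fixed numbers $\lambda_j$ and minimizes one convex quadratic per round. MixFed-C uses the centroid of a log-concave distribution, and gives a kink more weight when the disagreement matters more under that distribution. The universal constant $\kappa$ is the one in Property~\ref{prop:borell} of Appendix~\ref{app:C}.

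\begin{algorithm}[h]
\caption{MixFed-Q and MixFed-C}\label{alg}
\begin{algorithmic}[1]
\REQUIRE formats, probabilities $p_j$, $\eta>0$; either $\lambda_1,\dots,\lambda_J$ (Q) or $\gamma>0$ (C)
\STATE $L_0(u)=\|u\|_2^2/(2\eta)$
\FOR{$t=1,\dots,T$}
\STATE (Q) $w_t=\argmin_{u\in\W}L_{t-1}(u)$
\STATE (C) $w_t$ is the mean of the distribution $\mu_t$ on $\W$ with density proportional to $e^{-\gamma L_{t-1}}$
\STATE Draw the level $j$. If the round is idle, set $L_t=L_{t-1}$ and go to the next round
\STATE Obtain $g_0,\dots,g_j$ from a new client by \eqref{eq:g}, with $w=w_t$
\STATE (Q) $L_t=L_{t-1}+\psi^{\rm q}_j/p_j$
\STATE (C) Set $\lambda_i=\min\{1,\,4\kappa^2\gamma\,\E_{\mu_t}|X_i|/p_i\}$ for $1\le i\le j$, and $L_t=L_{t-1}+\psi_j/p_j$
\ENDFOR
\STATE Return $\hat w=\frac1T\sum_{t=1}^Tw_t$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis and Lower Bounds}

We state the four theorems here. All proofs are in the Appendix.

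\begin{theorem}[Convergence of MixFed-C]\label{thm:C}
Let $T\ge2$. Under Assumption~\ref{ass}, with $\eta$ and $\gamma$ as in \eqref{eq:tune}, the error of MixFed-C is at most
\[
\underbrace{\frac{R}{\sqrt{p_0T}}+\frac3T}_{\mathcal T_1}
+\underbrace{16\kappa\sqrt{\frac{d\ln T}{T}\sum_{j=1}^J\frac{\rho_{j-1}^2}{p_j}}}_{\mathcal T_2}
+\underbrace{4\rho_J}_{\mathcal T_3}.
\]
\end{theorem}

To compare with all other methods, we restrict only the models on which a device can evaluate its loss.

\begin{definition}[Mixed-precision population]\label{def:pop}
Let $1\le b_0<\dots<b_J$ be integers, with $b_J=\infty$ allowed. A method fixes in advance sets $\mathcal C_j\subset\R^d$ of at most $2^{b_jd}$ points, with $\mathcal C_j=\R^d$ if $b_j=\infty$. Each of $T$ clients has a class in $\{0,\dots,J\}$. The classes are i.i.d., independent of the losses and known to the server. A client of class $j$ reveals $f(q)$ and $\nabla f(q)$ at any requested points $q\in\mathcal C_0\cup\dots\cup\mathcal C_j$. Queries and communication are unlimited. We write $n_j=T\Pr(\text{class}\ge j)$.
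\end{definition}

This covers quantization-aware local training with any number of steps, provided that range parameters are counted among the bits of the model. Put $b_{-1}=0$ and $n_{J+1}=0$, and define
\begin{equation}\label{eq:rate}
\mathcal E=\max_{0\le j\le J+1}\ \min\Bigl\{2^{-b_{j-1}},\ 2^{-b_{j-1}}\sqrt{\frac d{n_j}},\ \frac R{\sqrt{n_j}}\Bigr\},
\end{equation}
where the minimum is its first entry if $n_j=0$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $T\ge2$. In the model of Definition~\ref{def:pop}, the best worst-case error over populations satisfying Assumption~\ref{ass} lies between
\[
\frac{c\,\mathcal E}{\sqrt{\log_2(2d)}}\qquad\text{and}\qquad C(J+1)\sqrt{\ln T}\;\mathcal E .
\]
\end{theorem}

We now let the server choose each client's precision, and count bits.

\begin{theorem}[Convergence of MixFed-Q]\label{thm:Q}
Under Assumption~\ref{ass}, for every $T\ge1$, MixFed-Q with the parameters \eqref{eq:tuneq} has error at most $10R/\sqrt T$. The expected number of bits per round, in both directions together, is at most $Cd\log_2(2d/R^2)$.
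\end{theorem}

\begin{definition}[Point-to-point protocol]\label{def:prot}
The server has a private link to each of the clients $1,2,\dots$, and first contacts them in this order. All parties share a random string. At each step the server picks a link and one bit is sent on it, in a direction determined by the earlier bits on that link and the random string. A client's bit is any function of its loss, its index, the earlier bits on its link and the random string. The cost is the worst-case total number of bits. Let $B_*(\eps)$ be the least cost of a protocol whose error is at most $\eps$ for every population satisfying Assumption~\ref{ass}.
\end{definition}

\begin{theorem}[Communication complexity]\label{thm:cc}
For all $d\ge1$ and $0<\eps\le2^{-12}$, with universal implied constants,
\[
B_*(\eps)=\Theta\Bigl(\frac d{\eps^2}\log\bigl(2\min\{d,1/\eps\}\bigr)\Bigr)\ \text{ on the ball},\qquad
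B_*(\eps)=\Theta\Bigl(\frac{d^2}{\eps^2}\Bigr)\ \text{ on the box}.
\]
\end{theorem}

\textbf{Proof Structure.} The upper bounds rest on two lemmas. The first says that the kinks can be added while keeping a lower model of the loss.

\begin{lemma}\label{lem:model}
For any $\lambda_1,\dots,\lambda_J\in[0,1]$ and any $u,w\in\W$,
\[
\sum_{j=0}^J\psi^{\rm q}_j(u)\le\sum_{j=0}^J\psi_j(u)\le f(u)-f(w)+4\rho_J .
\]
\end{lemma}

The second says that, at the centroid, a kink more than pays for the noise of its correction, however large that noise is.

\begin{lemma}\label{lem:kink}
Let $X$ be an affine function with mean zero under a log-concave distribution, and let $\lambda=\min\{1,4\kappa^2\E|X|\}$. Then
\[
\ln\E\,e^{-X-\lambda X_-}\le-\frac{\lambda^2}{16\kappa^2}.
\]
\end{lemma}

The gain in Lemma~\ref{lem:kink} is quadratic in $\lambda$, while the price in \eqref{eq:psi} is proportional to $\lambda\rho$. The net cost is therefore proportional to $\rho^2$, as if the correction had standard deviation $\rho$. For Theorem~\ref{thm:minimax}, we hide an estimation problem in a region that contains no coarse model. For Theorem~\ref{thm:cc}, each client stores a table of labels in a convex function. Only the label at the optimal model matters, and a short exchange almost never reaches it.

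\begin{remark}
$\mathcal T_1$ is the usual SGD term, and the only floor is $\mathcal T_3$, which belongs to the finest format. The coarser formats enter through $\mathcal T_2$, which vanishes as $T$ grows.
\end{remark}

\begin{remark}
Consider $G$-Lipschitz losses on a ball of radius $\Delta$, weights on a grid of spacing $S$, and gradients rounded to the same relative accuracy $S\sqrt d/\Delta$. With an expected number $n\le T/2$ of exact clients, Theorem~\ref{thm:C} gives
\[
O\Bigl(\frac{G\Delta}{\sqrt T}+GS\sqrt d\cdot\sqrt{\frac{d\ln T}{n}}\Bigr).
\]
The factor $GS\sqrt d$ is the floor of \cite{wang}. Their bound concerns a quantized model, whereas ours concerns the server's model. Rounding our output to the coarse grid can bring the floor back.
\end{remark}

\begin{remark}
The analysis of \cite{wang} needs unbiased rounding in communication. Here every quantizer is deterministic, and the only random choice is the level of a round.
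\end{remark}

\section{Examples and Ablations}

The comparisons in this section are analytical.

\textbf{Two formats.} Let all $T$ clients support $b$ bits, and let $n$ of them on average be exact. On the ball, \eqref{eq:rate} is within a factor of two of the rate in the abstract. The entry $2^{-b}$ corresponds to running everyone at low precision. The entry $n^{-1/2}$ corresponds to discarding the coarse devices. The middle entry is smaller than both exactly when $n>d$ and $b>\frac12\log_2d$. For example, take $2^b=d$, $n=d^2$ and $T=d^3$. Both simple strategies guarantee error $O(d^{-1})$, and MixFed-C has error $O(d^{-3/2}\sqrt{\ln d})$.

\textbf{Price of the full-precision rate.} Table~\ref{tab} collects the consequences of Theorems~\ref{thm:minimax} and~\ref{thm:cc}. On the box, charging for the downlink raises the complexity by a factor of at least order $d/\log 2d$.

\begin{table}[h]
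\centering
\caption{The first row assumes that $2^{-b}$ is well above the target error $O(R/\sqrt T)$, and omits logarithmic factors. The other rows give total bits for error $\eps$.}\label{tab}
\begin{tabular}{lcc}
\toprule
& Ball & Box\\\midrule
Fraction of exact devices needed & $\min\{1,d\,4^{-b}\}$ & $4^{-b}$\\\midrule
Uplink only, free downlink \cite{mt} & $O(d\eps^{-2})$ & $O(d\eps^{-2}\log2d)$\\
Both links, one format & $O(d\eps^{-2}\log\frac1\eps)$ & $O(d^2\eps^{-2}\log\frac1\eps)$\\
Both links, optimal & $\Theta(d\eps^{-2}\log(2\min\{d,\frac1\eps\}))$ & $\Theta(d^2\eps^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Removing the kinks.} With all $\lambda_j=0$ we recover the plain multilevel estimator. If $f(w)=|w-z|$ and $z$ lies between $Q_0(w)$ and $Q_1(w)$, the two gradients differ by $2$, however small $\rho_0$ is. The estimator then has second moment of order $1/p_1$, and the standard SGD bound is no better than discarding the coarse devices.

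\textbf{Removing independence.} Suppose that exact devices hold the zero loss, and coarse devices hold the losses of Appendix~\ref{app:minimax} for $n=0$. No allowed query then carries information about the minimizer. The error stays of order $2^{-b}$ times the share of coarse devices. Some link between the data of the two groups is therefore necessary.

\section{Conclusions and Future Work}

For convex Lipschitz losses and i.i.d.\ clients, we have found the value of a mixed-precision population up to logarithmic factors, and the total cost of communication up to constants. The average bitwidth need not grow with the target accuracy, as long as a few clients work in longer formats.

These are worst-case results, and we have not optimized their constants. The lower bounds use non-smooth losses and need not hold under a small smoothness constant. As in the analysis of \cite{wang}, activations are not quantized. MixFed-Q stores a $d\times d$ matrix, and MixFed-C needs exact integrals against log-concave distributions. A cheap server with the same guarantees, and the logarithmic gap in Theorem~\ref{thm:minimax}, remain open.

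\appendix
\bigskip\noindent
Our upper bounds build on continuous exponential weights \cite{cover,hak} and on quadratic surrogates with a log-determinant potential \cite{hak,metagrad}. Maxima of tangent planes are the cutting-plane models of \cite{kelley}. The new step is to use them to cancel the variance of a multilevel correction. Our lower bounds use Assouad's method \cite{yu}. Storing a table in a maximum of affine functions is an idea from \cite{feldman}, and our bound on short transcripts is the orthogonality argument for the inner product function \cite{cg}.

\section{Quantized Gradients and the Lower Model}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Let $q=Q_j(w)$. Convexity, the Lipschitz bound and $\|u-w\|\le2$ give
\[
f(u)\ge f(q)+\langle\nabla f(q),u-q\rangle\ge f(w)+\langle\nabla f(q),u-w\rangle-2\rho_j\ge f(w)+a_j(u)-4\rho_j .
\]
Since $\rho_j\le\rho_{j-1}$, it follows that $\max\{a_{j-1}(u),a_j(u)\}-4\rho_{j-1}\le f(u)-f(w)$ for $j\ge1$.

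We have $\omega_1=1$ and $\omega_j\lambda_j=\omega_j-\omega_{j+1}$. Summation by parts gives
\[
a_0+\sum_{j=1}^J\omega_jX_j=\sum_{j=1}^J\omega_j\lambda_ja_j+\omega_{J+1}a_J,
\]
and hence
\[
\sum_{j=0}^J\psi_j=\sum_{j=1}^J\omega_j\lambda_j\bigl(\max\{a_{j-1},a_j\}-4\rho_{j-1}\bigr)+\omega_{J+1}a_J .
\]
The weights on the right are nonnegative and sum to one. This proves the second inequality. For the first, $|X_j|\le\|g_j-g_{j-1}\|_*\|u-w\|\le4$, so that $(X_j)_-=(|X_j|-X_j)/2\ge X_j^2/8-X_j/2$.
\end{proof}

Given the past and $f_t$, the functions $\psi_0,\dots,\psi_J$ of round $t$ are all determined, whichever level is drawn. The level is independent of them, so the conditional mean of $L_t-L_{t-1}$ is $\sum_j\psi_j$, or $\sum_j\psi_j^{\rm q}$ for MixFed-Q. Also, $f_t$ is independent of $w_t$. For both variants and every fixed $u\in\W$, Lemma~\ref{lem:model} therefore gives
\begin{equation}\label{eq:master}
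\sum_{t=1}^T\E[F(w_t)-F(u)]\le\frac{R^2}{2\eta}+4T\rho_J-\E L_T(u).
\end{equation}
By convexity $F(\hat w)\le\frac1T\sum_tF(w_t)$, so it remains to bound $L_T$ from below.

\section{Convergence Analysis of MixFed-Q}\label{app:Q}

We begin with the quadratic variant.

\begin{lemma}\label{lem:Q}
Let $\lambda_1,\dots,\lambda_{J-1}\in(0,1)$ and $\lambda_J\in(0,1]$. The error of MixFed-Q is at most
\[
\frac{R^2}{2\eta T}+\frac\eta{2p_0}+4\rho_J+\sum_{j=1}^J\Bigl(4\lambda_j\rho_{j-1}+\frac2{p_j}\sqrt{\frac{d\eta}{T\lambda_j}}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $A_t\succeq I/\eta$ be the Hessian of $L_t$. Put $\ell_t=L_t-L_{t-1}$ and $v_t=\nabla\ell_t(w_t)$. Since $w_t$ minimizes $L_{t-1}$ on the convex set $\W$, every $u\in\W$ satisfies
\begin{align*}
L_t(u)&\ge L_{t-1}(w_t)+\ell_t(w_t)+\langle v_t,u-w_t\rangle+\tfrac12(u-w_t)^\top A_t(u-w_t)\\
&\ge\min_\W L_{t-1}+\ell_t(w_t)-\tfrac12v_t^\top A_t^{-1}v_t .
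\end{align*}
We have $\min_\W L_0=0$ and $\E\ell_t(w_t)\ge-4\sum_j\lambda_j\rho_{j-1}$. Telescoping gives
\begin{equation}\label{eq:ftl}
-\E L_T(w_*)\le4T\sum_{j=1}^J\lambda_j\rho_{j-1}+\frac12\,\E\sum_tv_t^\top A_t^{-1}v_t .
\end{equation}
We bound the last sum level by level. Level $0$ contributes at most $\eta T/p_0$ in expectation.

Fix $j\ge1$. Let $I_j$ be the set of rounds of level $j$, and let $\delta_t=g_j-g_{j-1}$ in such a round. Then $\|\delta_t\|_2\le2$, and $v_t$ is $\delta_t$ times a factor in $[0,\omega_j/p_j]$. With $h=\omega_j\lambda_j/(4p_j)$,
\[
A_t\succeq A_{t,j}:=I/\eta+h\sum_{s\in I_j,\,s\le t}\delta_s\delta_s^\top .
\]
For $t\in I_j$, the matrix determinant lemma gives
\[
h\,\delta_t^\top A_{t,j}^{-1}\delta_t=1-\frac{\det A_{t-1,j}}{\det A_{t,j}}\le\ln\frac{\det A_{t,j}}{\det A_{t-1,j}} .
\]
Summing, and bounding the determinant by the trace through the AM--GM inequality,
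\[
\sum_{t\in I_j}v_t^\top A_t^{-1}v_t\le\frac{\omega_j^2}{p_j^2h}\ln\det(\eta A_{T,j})\le\frac{4d}{p_j\lambda_j}\ln\Bigl(1+\frac{\eta\lambda_j|I_j|}{p_jd}\Bigr).
\]
Since $\ln(1+x)\le\sqrt x$ and $\E|I_j|=p_jT$, the expectation is at most $(4/p_j)\sqrt{d\eta T/\lambda_j}$. Insert these bounds into \eqref{eq:ftl} and \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
Use nets as formats, with
\begin{equation}\label{eq:tuneq}
\eta=\frac R{\sqrt T},\qquad p_j=2^{-j-1},\qquad\rho_j=32^{-j-1}\frac{R^2}d,\qquad\lambda_j=16^j\frac{\eta d}{R^2}.
\end{equation}
Let $J$ be the smallest integer $J\ge0$ with $\lambda_{J+1}>1$. We have $\lambda_j\rho_{j-1}=2^{-j}\eta$ for all $j\ge1$, and in particular $\rho_J\le2^{-J-1}\eta$. Thus $4\rho_J+4\sum_{j\le J}\lambda_j\rho_{j-1}\le4\eta$. Moreover $(2/p_j)\sqrt{d\eta/(T\lambda_j)}=4\cdot2^{-j}\eta$. Lemma~\ref{lem:Q} bounds the error by $(\frac12+1+4+4)\eta\le10R/\sqrt T$.

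A round of level $j$ costs
\begin{equation}\label{eq:cost}
2\sum_{i\le j}\bigl\lceil d\log_2(3/\rho_i)\bigr\rceil\le C(j+1)^2d\log_2(2d/R^2)
\end{equation}
bits, and has probability $2^{-j-1}$. Summing over $j$ proves the bound on the expected cost.
\end{proof}

\section{Convergence Analysis of MixFed-C}\label{app:C}

\subsection{Lemma on Log-Concave Distributions}

We use two classical facts.

\begin{property}[Borell's lemma \cite{borell}]\label{prop:borell}
There is a universal $\kappa\ge1$ such that, for every log-concave distribution and every affine function $X$ with $\sigma=\E|X|>0$, we have $\E e^{|X|/(\kappa\sigma)}\le2$.
\end{property}

\begin{property}[Brascamp--Lieb \cite{bl}]\label{prop:bl}
Let $u$ have density $e^{-U}$ on a convex body, where $U(u)-\frac\alpha2\|u\|_2^2$ is convex and $\alpha>0$. Then $\operatorname{Var}\langle g,u\rangle\le\|g\|_2^2/\alpha$ for every $g$.
\end{property}

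\begin{proof}[Proof of Lemma~\ref{lem:kink}]
Let $\sigma=\E|X|$. The case $\sigma=0$ is trivial.

Suppose that $\lambda=4\kappa^2\sigma\le1$, so that $\kappa\sigma\le1$. The variable $Y=-X-\lambda X_-$ satisfies $|Y|\le|X|$. Since $\E X=0$, it has mean $-\lambda\sigma/2$. By Property~\ref{prop:borell},
\[
\sum_{m\ge2}\frac{\E|X|^m}{m!}\le(\kappa\sigma)^2\bigl(\E e^{|X|/(\kappa\sigma)}-1\bigr)\le(\kappa\sigma)^2 .
\]
Hence $\E e^Y\le1-\lambda\sigma/2+\kappa^2\sigma^2=1-\lambda^2/(16\kappa^2)$.

Suppose instead that $4\kappa^2\sigma>1$. Then $\lambda=1$ and $Y=-X_+$. With $s=1/(4\kappa^2\sigma)<1$, the first case applied to $sX$ gives $\E e^{-X_+}\le\E e^{-sX_+}\le1-1/(16\kappa^2)$.
\end{proof}

\subsection{Lemma on a Single Communication Round}

Let $Z_t=\int_\W e^{-\gamma L_t(u)}\,du$, so that $Z_t/Z_{t-1}=\E_{\mu_t}e^{-\gamma(L_t-L_{t-1})}$.

\begin{lemma}\label{lem:round}
In a round of level $0$, $\ln(Z_t/Z_{t-1})\le\gamma\eta/(2p_0^2)$. In a round of level $j\ge1$, $\ln(Z_t/Z_{t-1})\le64\kappa^2\gamma^2\rho_{j-1}^2/p_j^2$.
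\end{lemma}

\begin{proof}
Every $\psi_j$ is convex. Hence $\mu_t$ and all its exponential tilts by linear functions satisfy Property~\ref{prop:bl} with $\alpha=\gamma/\eta$. Every $a_i$ has mean zero under $\mu_t$, because $w_t$ is the mean of $\mu_t$.

For level $0$, let $\phi(s)=\ln\E_{\mu_t}e^{-sa_0}$. Then $\phi(0)=\phi'(0)=0$. The value $\phi''(s)$ is the variance of $a_0$ under a tilt of $\mu_t$, so it is at most $\eta/\gamma$. Thus $\phi(\gamma/p_0)\le\gamma\eta/(2p_0^2)$.

For level $j\ge1$, apply Lemma~\ref{lem:kink} to $X=\gamma X_j/p_j$. The number $\lambda$ of that lemma is the algorithm's $\lambda_j$. Since $\omega_j\in[0,1]$, Jensen's inequality gives $\E e^{\omega_jY}\le(\E e^Y)^{\omega_j}$ for any $Y$. Therefore
\[
\ln\frac{Z_t}{Z_{t-1}}\le\omega_j\Bigl(\frac{4\gamma\rho_{j-1}}{p_j}\lambda_j-\frac{\lambda_j^2}{16\kappa^2}\Bigr)\le\frac{64\kappa^2\gamma^2\rho_{j-1}^2}{p_j^2},
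\]
where the last step maximizes over $\lambda_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:C}}

Let $V=\sum_{j=1}^J\rho_{j-1}^2/p_j$. Summing Lemma~\ref{lem:round} over the rounds,
\[
\E\ln\frac{Z_T}{Z_0}\le\frac{\gamma\eta T}{2p_0}+64\kappa^2\gamma^2TV .
\]
Let $\nu$ be uniform on $(1-\frac1T)w_*+\frac1T\W\subset\W$. This set has volume $T^{-d}\vol\W$, and $F\le F(w_*)+2/T$ on it. Since $Z_0\le\vol\W$, restricting the integral to this set and applying Jensen's inequality gives
\[
\ln\frac{Z_T}{Z_0}\ge-d\ln T-\gamma\,\E_{u\sim\nu}L_T(u).
\]
Averaging \eqref{eq:master} over $u\sim\nu$, we obtain
\[
\sum_{t=1}^T\E[F(w_t)-F(w_*)]\le2+\frac{R^2}{2\eta}+\frac{\eta T}{2p_0}+\frac{d\ln T}\gamma+64\kappa^2\gamma TV+4T\rho_J .
\]
Choose
\begin{equation}\label{eq:tune}
\eta=R\sqrt{\frac{p_0}T},\qquad\gamma=\min\Bigl\{d\ln T,\ \frac1{8\kappa}\sqrt{\frac{d\ln T}{TV}}\Bigr\}.
\end{equation}
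The two terms with $\eta$ sum to $R\sqrt{T/p_0}$. The two terms with $\gamma$ sum to at most $1+16\kappa\sqrt{dTV\ln T}$. Dividing by $T$ completes the proof.\qed

\section{The Minimax Rate: Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsection{Upper Bound}

If $\mathcal E\ge1$, output $0$. Otherwise the term $j=0$ of \eqref{eq:rate} shows that $R/\sqrt{T}\le\mathcal E$, and the term $j=J+1$ shows that $2^{-b_J}\le\mathcal E$. Let $j_0$ be the largest index with $R/\sqrt{n_{j_0}}\le\mathcal E$. Let $j_1$ be the smallest index $j_1\ge j_0$ with $2^{-b_{j_1}}\le\mathcal E$. For $j_0<j\le j_1$, the first and third entries in \eqref{eq:rate} exceed $\mathcal E$. Hence $n_j>0$ and $2^{-b_{j-1}}\sqrt{d/n_j}\le\mathcal E$.

Run MixFed-C with the formats $j_0,\dots,j_1$ only, using nets of resolution at most $3\cdot2^{-b_j}$. For each client, draw $j$ uniformly from $\{0,\dots,J\}$. Use level $j$ if $j_0\le j\le j_1$ and the client's class is at least $j$, and stay idle otherwise. Then $p_jT=n_j/(J+1)$, and every term in Theorem~\ref{thm:C} is at most $C(J+1)\sqrt{\ln T}\,\mathcal E$.

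\subsection{Lower Bound}

We use Assouad's lemma in the following form.

\begin{lemma}\label{lem:assouad}
Let $s$ be uniform on $\{\pm1\}^k$, and let an observation have law $P_s$. Let $K_i$ be the average over $s_{-i}$ of $\mathrm{KL}(P_{s_i=-1,s_{-i}}\,\|\,P_{s_i=1,s_{-i}})$. If $\sum_iK_i\le k/2$, then every estimator $\hat y\in\R^k$ satisfies $\E\,\#\{i:s_i\hat y_i\ge0\}\ge k/4$.
\end{lemma}

\begin{proof}
Pinsker's and Jensen's inequalities give $\Pr(s_i\hat y_i\ge0)\ge\frac12(1-\sqrt{K_i/2})$. By concavity, $\sum_i\sqrt{K_i/2}\le k/2$.
\end{proof}

Fix $j\in\{0,\dots,J+1\}$, and write $b=b_{j-1}$ and $n=n_j$. We may assume $b<\infty$. The set $\mathcal C=\bigcup_{i<j}\mathcal C_i$ has at most $2^{bd+1}$ points. Put
\[
d'=\frac d{\log_2(2d)}\ge1,\quad k=\lfloor\min\{d',n+1\}\rfloor,\quad\tau=\min\Bigl\{2^{-b-6},\frac R{2\sqrt k}\Bigr\},\quad\beta=\frac13\sqrt{\frac k{n+1}} .
\]

\textbf{A cube far from all coarse models.} Let $H=[-\tau,\tau]^k\times\{0\}^{d-k}$. In both geometries $H\subset\frac12\W$. Splitting each side into $\lceil\sqrt k\rceil$ parts covers $H$ by at most $(2d)^k\le2^d$ translates of $\tau\W$. Hence the set of $v$ for which some point of $\mathcal C$ is within distance $3\tau$ of $v+H$ has volume at most
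\[
2^{bd+1}\,2^d(4\tau)^d\vol\W\le(2^{b+4}\tau)^d\vol\W<\vol(\tfrac12\W).
\]
Fix $v\in\frac12\W$ outside this set. Then $v+H\subset\W$. Let $D(w)$ be the distance in $\|\cdot\|$ from $w$ to $v+H$, so that $D>3\tau$ on $\mathcal C$.

\textbf{The population.} Write $y=w-v$, and let $\bar y_i$ be $y_i$ clipped to $[-\tau,\tau]$. Given $s\in\{\pm1\}^k$, each client draws $i$ uniformly from $\{1,\dots,k\}$ and a sign $\chi$ with mean $\beta s_i$. Its loss is
\[
f_{i,\chi}(w)=\max\Bigl\{\frac{\chi y_i+D(w)}4,\ D(w)-\tau\Bigr\},
\]
which is convex and $1$-Lipschitz. Since $|y_i-\bar y_i|\le D(w)$, we have $f_{i,\chi}(w)\ge\chi\bar y_i/4$, with equality on $v+H$. Comparing with the vertex $y=(-\tau s,0)$,
\begin{equation}\label{eq:gap1}
F(w)-F(w_*)\ge\frac\beta{4k}\sum_{i=1}^k(s_i\bar y_i+\tau)\ge\frac{\beta\tau}{4k}\,\#\{i:s_iy_i\ge0\}.
\end{equation}

\textbf{The information.} The first entry of the maximum is at most $(\tau+2D)/4$, which is less than $D-\tau$ when $D>3\tau$. So all losses equal $D-\tau$ near every point of $\mathcal C$, and we give them the same subgradients there. Clients of class below $j$ then reveal nothing.

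Give the server all classes, and the pair $(i,\chi)$ of every other client. Each index $i$ is observed $n/k$ times in expectation, so
\[
K_i=\frac nk\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{3\beta^2n}k\le\frac13 .
\]
By Lemma~\ref{lem:assouad} and \eqref{eq:gap1}, some $s$ gives error at least $\beta\tau/16$. As $k\ge\frac12\min\{d',n+1\}$, this is at least
\[
c\min\Bigl\{2^{-b},\ 2^{-b}\sqrt{\frac{d'}{n+1}},\ \frac R{\sqrt{n+1}}\Bigr\}.
\]
If $n\le1$, the minimum is at least $2^{-b}/\sqrt2$. If $n>1$, then $n+1\le2n$. In both cases we obtain the $j$-th term of \eqref{eq:rate} times $c/\sqrt{\log_2(2d)}$.\qed

\section{Communication Complexity: Proof of Theorem~\ref{thm:cc}}

\subsection{Upper Bound}

Run MixFed-Q as in Theorem~\ref{thm:Q}, with $T=\lceil CR^2/\eps^2\rceil$. The formats are exchanged in the order $0,1,\dots,j$ with fixed lengths, and idle rounds use no client. This is a protocol in the sense of Definition~\ref{def:prot}.

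Let $\Lambda=d\log_2(2d/R^2)$. By \eqref{eq:cost}, the costs of the rounds are i.i.d.\ with mean $O(\Lambda)$ and second moment $O(\Lambda^2)$. By Chebyshev's inequality, the total exceeds a suitable constant times $T\Lambda$ with probability $O(1/T)$. Draw the levels in advance, and on this event output $0$ without communicating. This adds $O(1/T)$ to the error, which is then at most $\eps$ for large $C$. The worst-case cost is $O(d\eps^{-2}\log2d)$ on the ball and $O(d^2\eps^{-2})$ on the box.

On the ball we may instead take $J=0$, $p_0=1$, $\rho_0=\eps/8$, $T=\lceil4/\eps^2\rceil$ and $\eta=T^{-1/2}$. Lemma~\ref{lem:Q} gives error at most $\eps$, at cost $O(d\eps^{-2}\log(1/\eps))$.

\subsection{The Hard Population}

Let $d_0=\lfloor d/2\rfloor$, so that $d_0\ge d/3$ if $d\ge2$. We use coordinates $w=(x,y)\in\R^{d_0}\times\R^k$ with $k\le\lceil d/2\rceil$, and ignore any others. We need a number $\tau$ and a set $\Theta\subset\R^{d_0}$ of $M$ points with
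\begin{equation}\label{eq:sep}
\|\theta\|\le\tfrac12,\qquad\|\theta-\theta'\|_2^2\ge\tau R^2\quad\text{for distinct }\theta,\theta'\in\Theta .
\end{equation}
\begin{itemize}
\item \emph{Ball.} Take $k=\min\{\lceil d/2\rceil,\lfloor(2^{12}\eps)^{-2}\rfloor\}$ and $\tau=1/(16\sqrt k)$. A maximal $\sqrt\tau$-separated subset of the ball of radius $\frac12$ has $M\ge(2\sqrt\tau)^{-d_0}=(16k)^{d_0/4}$ points, by comparing volumes.
\item \emph{Box.} Take $k=\lceil d/2\rceil$ and $\tau=1/12$. A maximal subset of $\{\pm\frac12\}^{d_0}$ with Hamming distances at least $d_0/4$ has $M\ge e^{d_0/8}$ points, by Hoeffding's inequality.
\end{itemize}
For $d=1$, $\Theta$ is a single point. In both geometries $(\theta,y)\in\W$ whenever $\theta\in\Theta$ and $\|y\|_\infty\le\tau$. Put $\beta=128\eps/\tau\le\frac12$.

Let $\mathsf U$ be the uniform distribution on sign vectors $z$ of length $\lceil\log_2(M+1)\rceil$. Assign to each $\theta\in\Theta$ a distinct nonempty set of coordinates, and let $\chi_\theta(z)$ be their product. The functions $\chi_\theta$ have mean zero and are orthonormal under $\mathsf U$. For $1\le i\le k$, define
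\[
f_{i,z}(x,y)=\max_{\theta\in\Theta}\Bigl\{\frac{2\langle\theta,x\rangle-\|\theta\|_2^2}{2R^2}+\frac{\chi_\theta(z)\,y_i}4\Bigr\}-\frac{\beta y_i}8+\frac{(|y_i|-\tau)_+}8 .
\]
This function is convex. Its subgradients have dual norm at most $\frac12+\frac14+\frac1{16}+\frac18<1$.

A population is indexed by $\theta^*\in\Theta$ and $s\in\{\pm1\}^k$.
\begin{itemize}
\item With probability $\frac12$, a client has type $0$ and loss $-\langle\theta^*,x\rangle/R^2$.
\item Otherwise it has a uniform type $i\in\{1,\dots,k\}$ and loss $f_{i,z}$. The law of $z$ is $\mathsf U$ if $s_i=-1$, and $(1+\beta\chi_{\theta^*})\,\mathsf U$ if $s_i=1$.
\end{itemize}
For type $i$ we have $\E\chi_{\theta^*}(z)/4-\beta/8=\beta s_i/8$. Keep only $\theta^*$ in the maximum, and let $\bar y_i$ again be $y_i$ clipped to $[-\tau,\tau]$. The terms in $x$ cancel between the two kinds of client, and
\[
2F(x,y)\ge-\frac{\|\theta^*\|_2^2}{2R^2}+\frac\beta{8k}\sum_{i=1}^ks_i\bar y_i .
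\]
Equality holds at $(\theta^*,-\tau s)$. Indeed, at that point any other $\theta$ loses at least $\tau/2$ in the first term of the maximum by \eqref{eq:sep}, and gains at most $\tau/2$ in the second. Therefore
\begin{equation}\label{eq:gap2}
F(x,y)-F(w_*)\ge\frac{\beta\tau}{16k}\,\#\{i:s_iy_i\ge0\}.
\end{equation}

\subsection{Lemma on the Information in a Transcript}

Draw $\theta^*$ and $s$ uniformly and independently. Consider a protocol of cost $B$ and error at most $\eps$. Fix its random string so that the average error is still at most $\eps$. Only clients $1,\dots,B$ can be contacted. Let the observation consist of $\theta^*$, the types of these clients, and the full transcript. Put $r=\lfloor\frac12\log_2M\rfloor$.

\begin{lemma}\label{lem:info}
The divergences of Lemma~\ref{lem:assouad} satisfy $\sum_iK_i\le3\beta^2B/(r+1)$.
\end{lemma}

\begin{proof}
For a client $t$ of type $i\ge1$ and a bit string $\pi$, let $A_{t,i}(\pi)$ be the set of $z$ for which the client's bits in $\pi$ agree with its strategy. This set does not depend on $\theta^*$, because $f_{i,z}$ does not. For a nonempty set $A$, write $m(A,\theta)=\E_{\mathsf U}[\chi_\theta\mid A]$, and put $m(\emptyset,\theta)=0$. Let $\pi_t$ be the final transcript of link $t$, and let $m_t=m(A_{t,i}(\pi_t),\theta^*)$.

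Condition on $\theta^*$, $s$ and the types. The vectors $z_t$ are then independent. A possible full transcript occurs exactly when $z_t\in A_{t,i}(\pi_t)$ for every client $t$ of every type $i\ge1$. Changing $s_i$ from $-1$ to $1$ therefore multiplies its probability by the product of $1+\beta m_t$ over the clients of type $i$.

If $s_i=-1$ and client $t$ has type $i$, the same product structure shows that $m_t$ is the conditional mean of $\chi_{\theta^*}(z_t)$ given the transcript. So $m_t$ has mean zero. Using $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$, we get
\begin{equation}\label{eq:Ki}
K_i\le\beta^2\,\E\Bigl[\sum_{t\text{ of type }i}m_t^2\ \Big|\ s_i=-1\Bigr].
\end{equation}
We split this sum by the length of $\pi_t$.

\emph{Long transcripts.} Let $N_i$ count the clients of type $i$ with $|\pi_t|>r$. We always have $\sum_iN_i\le B/(r+1)$. Also $m_t^2\le1$ and $\E[N_i\mid s_i=-1]\le2\,\E N_i$. Summed over $i$, these clients contribute at most $2B/(r+1)$ to the expectations in \eqref{eq:Ki}.

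\emph{Short transcripts.} Bessel's inequality for the indicator of a set $A$ gives
\[
\sum_{\theta\in\Theta}\mathsf U(A)\,m(A,\theta)^2\le1 .
\]
Suppose that client $t$ has type $i$ and $s_i=-1$. For every value of $\theta^*$, the event $\pi_t=\pi$ has probability at most $\mathsf U(A_{t,i}(\pi))$. Averaging over $\theta^*$, the conditional mean of $m_t^2\,\mathbf 1\{|\pi_t|\le r\}$ is at most
\[
\sum_{|\pi|\le r}\frac1M\sum_{\theta\in\Theta}\mathsf U(A_{t,i}(\pi))\,m(A_{t,i}(\pi),\theta)^2\le\frac{2^{r+1}}M\le2^{1-r}\le\frac2{r+1}.
\]
Each client has type $i$ with probability $1/(2k)$. Summed over $t\le B$ and $i$, short transcripts contribute at most $B/(r+1)$.
\end{proof}

\subsection{Lower Bound}

Suppose that $B\le k(r+1)/(6\beta^2)$. Then Lemmas~\ref{lem:assouad} and~\ref{lem:info}, together with \eqref{eq:gap2}, give average error at least $\beta\tau/64=2\eps$. This is a contradiction. Hence
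\[
B\ge c\,\frac{k\tau^2}{\eps^2}\max\{1,\log_2M\}.
\]
On the ball, $k\tau^2=2^{-8}$ and
\[
\max\{1,\log_2M\}\ge c\,d\log(16k)\ge c'\,d\log\bigl(2\min\{d,1/\eps\}\bigr)
\]
for a universal $c'>0$. On the box, $k\tau^2\ge d/288$ and $\max\{1,\log_2M\}\ge cd$. These are the bounds of Theorem~\ref{thm:cc}.\qed

\end{document}
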